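\documentclass[final,times,3p,authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Note}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{c_{\textnormal{Enum}}}
\newcommand{\Enum}{\texttt{Enum}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the fine-grid asymptotics of enumerative histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Enumerative histograms are irregular histograms selected by minimising a code length on a grid of step $\epsilon$. Zelaya Mendiz\'abal, Boull\'e and Rossi proved that, for a fixed data set with $n$ observations, an optimal histogram has code length $(K-1+n-S)\log(1/\epsilon)+O(1)$. Here $K$ is its number of intervals and $S$ counts the observations in intervals of width $\epsilon$ that hold a single value. We give a short, self-contained proof. Its main step moves one empty elementary bin from an interval to its neighbour, and the endpoints of the optimal histogram never have to be located. The proof covers every admissible $\epsilon$ with an explicit constant. We also express the leading coefficient through the multiplicities of the data, and recover the collapse to a single interval when the observations are distinct.
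\end{abstract}

\end{frontmatter}

\section{Introduction}

A histogram summarises a sample by a list of intervals and counts. When the intervals may have different widths, choosing them is a model selection problem, and the \emph{Minimum Description Length} principle (MDL, \citealp{Rissanen78}) answers it by keeping the histogram that gives the shortest encoding of the sample. To make this encoding finite, the endpoints are usually taken from a regular grid of step $\epsilon$.

The choice of this step matters. \citet{ZBR23} introduced an enumerative MDL criterion, \Enum{}, and their main theorem gives the code length of an optimal histogram as $\epsilon\to0$, up to a bounded error. They deduced that a sample without ties is eventually summarised by a single interval. This supports their method \texttt{G-Enum}, in which the resolution of the grid is selected along with the intervals.

We give a simpler proof of that theorem. The difficulty is to exclude occupied intervals of intermediate size, much longer than $\epsilon$ but much shorter than the gaps between data values. The original proof does so by finding where the optimal endpoints lie. We observe instead that such an interval would have either an empty neighbour or a much longer one, and that giving one empty bin to this neighbour would shorten the code. The only analytic tool needed is the inequality $\log(1+t)\le t$.

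Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:criterion} defines the criterion. Section~\ref{sec:properties} states the results and compares the two proofs, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices. They use no result from the literature.

\section{Related work}\label{sec:related}

Irregular histograms have been selected by stochastic complexity \citep{RSY92}, normalized maximum likelihood \citep{KM07}, penalized likelihood \citep{RMG10} and Bayesian model selection \citep{SCH25}. The grid used below comes from \citet{KM07}. The criterion, the notion of singular interval, the asymptotic estimate of Theorem~\ref{th:main} and Corollary~\ref{cor:distinct} are all due to \citet{ZBR23}. Their method was later extended to handle outliers and heavy tails \citep{Boulle23,Boulle24}. We know of no proof of the theorem other than the original one.

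Sliding a cut-point through a region free of data is an established idea. It shows that optimal cut-points lie next to observations, both in \citet[Proposition~2]{YBL23} for the histogram likelihood and in \citet[Proposition~8]{ZBR23} for \Enum{}. A related result in supervised discretisation is the boundary point theorem of \citet{FI92}. Our Proposition~\ref{prop:length} uses the same kind of perturbation, but takes a single step in a single direction, and draws from it a comparison between the lengths of two neighbouring intervals. We also borrow the merging of empty intervals from \citet[Proposition~4]{ZBR23}, and prove again what we need of it.

\section{The enumerative criterion}\label{sec:criterion}

\subsection{Histograms on a fixed grid}

Let $D=(x_i)_{1\le i\le n}$ be a data set of $n\ge1$ real observations, ties allowed, and let $L=x_{\max}-x_{\min}$. A step $\epsilon>0$ is \emph{admissible} if $E=1+L/\epsilon$ is an integer, and only such steps are considered. The grid points $x_{\min}-\epsilon/2+t\epsilon$, for $t=0,\dots,E$, delimit $E$ elementary bins, or \emph{$\epsilon$-bins}, open on the left and closed on the right. The first one contains $x_{\min}$ and the last one contains $x_{\max}$.

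A histogram $\M$ with $K$ intervals is given by grid points
\[
x_{\min}-\epsilon/2=c_0\le c_1\le\dots\le c_K=x_{\max}+\epsilon/2 .
\]
We call $c_1,\dots,c_{K-1}$ its \emph{cut-points}. The interval $I_k=\,]c_{k-1},c_k]$ consists of $E_k$ $\epsilon$-bins and holds $h_k$ observations. It is \emph{empty} if $h_k=0$. The model of \citet{ZBR23} also allows counts that disagree with the data, but gives them an infinite cost, so we leave them out.

\subsection{Code length}

The \Enum{} criterion is
\begin{equation}\label{eq:enum}
\cE(\M|D)=\log^*K+\log\binom{E+K-1}{K-1}+\log\binom{n+K-1}{K-1}
+\log\frac{n!}{h_1!\cdots h_K!}+\sum_{k=1}^K h_k\log E_k ,
\end{equation}
with natural logarithms and $0\log0=0$. The term $\log^*K$ is the universal code length for integers of \citet{Rissanen83}. We only use that it is non-negative and non-decreasing. A histogram is \emph{optimal} if it minimises \eqref{eq:enum} for the given $D$ and $\epsilon$. The proofs are unchanged if one forbids intervals of length zero or requires $K\le E$.

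\section{Theoretical properties}\label{sec:properties}

\subsection{Two properties of optimal histograms}

Intervals reduced to a spike play a special part.

\begin{definition}[\citealp{ZBR23}]
An interval $I_k$ is \emph{singular} if $E_k=1$, $h_k>0$ and the observations in $I_k$ are all equal. The total number of observations in singular intervals is written $S(\M,D)$.
\end{definition}

When $L>0$, let $\delta$ be the smallest distance between two distinct values of $D$. We need a crude bound on the number of intervals and a crude bound on their lengths. Both are proved in \ref{apx:propositions}.

\begin{proposition}\label{prop:count}
An optimal histogram has $K\le 2n+1$ intervals.
\end{proposition}

\begin{proposition}\label{prop:length}
Let $L>0$. In an optimal histogram, an interval that is neither empty nor singular has length $\epsilon E_k\ge\delta/n$.
\end{proposition}

\subsection{Behaviour on fine grids}

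The two bounds give the main result (see \ref{apx:asymptotics}).

\begin{theorem}\label{th:main}
For every data set $D$ with $n$ observations there is a constant $C(D)>0$ such that, for every admissible $\epsilon$ and every optimal histogram $\M^\star$, with $K$ intervals,
\begin{equation}\label{eq:main}
\left|\cE(\M^\star|D)-\bigl\{K-1+n-S(\M^\star,D)\bigr\}\log\frac1\epsilon\right|\le C(D).
\end{equation}
When $L>0$, one may take
\begin{equation}\label{eq:constant}
C(D)=\log^*(2n+1)+n\log(3n)+3n\max\left\{\log\frac{2n}{\delta},\,\log(3L)\right\}.
\end{equation}
\end{theorem}

This contains Theorem~1 of \citet{ZBR23}, which asserts \eqref{eq:main} for $\epsilon$ below a threshold depending on $D$. We have not tried to optimise the constant.

In words, each cut-point costs $\log(1/\epsilon)$, and so does each observation outside the singular intervals. A value is therefore worth isolating when its multiplicity exceeds the number of cut-points this requires. To make this precise when $L>0$, let $v_1<\dots<v_m$ be the distinct values of $D$ and $n_1,\dots,n_m$ their multiplicities. Put $b_1=b_m=1$, and $b_i=2$ for $1<i<m$.

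\begin{corollary}\label{cor:ties}
Let $L>0$ and $\epsilon<\min\{\delta/2,e^{-2C(D)}\}$, with $C(D)$ as in \eqref{eq:constant}. Every optimal histogram $\M^\star$ satisfies
\[
K-1+n-S(\M^\star,D)=\sum_{i=1}^m\min(n_i,b_i).
\]
Its cut-points are distinct, and each is an endpoint of a singular interval. The value $v_i$ lies in a singular interval if $n_i>b_i$, and does not if $n_i<b_i$.
\end{corollary}

Without ties, only the two extreme values remain to be examined. This gives Corollary~1 of \citet{ZBR23}.

\begin{corollary}\label{cor:distinct}
If the observations are distinct and $\epsilon$ is small enough, the only optimal histogram is the one with a single interval.
\end{corollary}

\subsection{Comparison to the original proof}

Both proofs bound $K$ and expand the first binomial coefficient of \eqref{eq:enum} as a product. They differ on the term $\sum_k h_k\log E_k$, where the difficulty lies. \citet{ZBR23} treat it in four steps:
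\begin{enumerate}
\item a concavity argument with three cases places every endpoint within $\epsilon$ of an observation;
\item each length is replaced by the distance between the observations nearest to its two endpoints;
\item the errors made in this replacement are bounded, for $\epsilon\le\delta/4$;
\item a refinement of the first step excludes intervals of two bins around one value, which identifies the occupied intervals whose distance is zero as the singular ones.
\end{enumerate}
Here all four are replaced by Proposition~\ref{prop:length}, which rests on the single inequality \eqref{eq:move}. That proposition does not give the position of the endpoints. The position remains useful for the search algorithm of \citet{ZBR23}, but the asymptotic result does not depend on it.

\section{Conclusion}\label{sec:conclusion}

The fine-grid behaviour of the \Enum{} criterion follows from two local operations: merging two empty intervals, and passing one empty bin to a neighbour. For $L>0$, optimality is used in no other way. The estimate \eqref{eq:main} therefore also holds for any histogram that these two operations cannot improve, such as the output of a local search that includes them.

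\appendix

\section{Proofs of the two properties}\label{apx:propositions}

\subsection{Proof of Proposition~\ref{prop:count}}

\begin{proof}
Merging two adjacent empty intervals lowers $K$ by one. This strictly decreases both binomial coefficients in \eqref{eq:enum}, does not increase $\log^*K$, and leaves the last two terms unchanged. An optimal histogram thus has no two adjacent empty intervals. It has at most $n$ non-empty intervals, hence at most $n+1$ empty ones.
\end{proof}

The same merging reduces the minimisation to finitely many histograms, so an optimal one always exists.

\subsection{Proof of Proposition~\ref{prop:length}}

\begin{proof}
Let $I_k$ be neither empty nor singular. If it holds two distinct values, its length is at least $\delta$ and we are done. Otherwise it holds a single value and $E_k\ge2$, so one of its two end bins contains no observation. The first and last bins of the grid do contain observations, so $I_k$ has a neighbour $I_j$ on that side.

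Transfer this bin from $I_k$ to $I_j$. Neither $K$ nor any count changes, so only $h_k\log E_k+h_j\log E_j$ is affected in \eqref{eq:enum}. If $h_j$ were zero, the criterion would strictly decrease. Hence $h_j\ge1$, and optimality together with $\log(1+t)\le t$ gives
\begin{equation}\label{eq:move}
0\le h_k\log\Bigl(1-\frac1{E_k}\Bigr)+h_j\log\Bigl(1+\frac1{E_j}\Bigr)\le\frac{h_j}{E_j}-\frac{h_k}{E_k}.
\end{equation}
Thus $E_j\le(h_j/h_k)E_k\le(n-1)E_k$. The interval $I_j\cup I_k$ holds two distinct values, one in each part, so
\[
\delta\le\epsilon(E_j+E_k)\le n\,\epsilon E_k .\qedhere
\]
\end{proof}

\section{Proofs of the asymptotic results}\label{apx:asymptotics}

For a histogram $\M$ with $K$ intervals, write $\kappa(\M)=K-1+n-S(\M,D)$.

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
If $L=0$, then $E=1$ and the only optimal histogram is a single singular interval. Its cost is $\log^*1$ and $\kappa=0$, so $C(D)=1+\log^*1$ will do.

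Let $L>0$. Then $\epsilon\le L$, since $L/\epsilon$ is a positive integer, and so $\delta\le\epsilon E=L+\epsilon\le2L$. Let $N$ index the intervals of $\M^\star$ that are neither empty nor singular. Only these contribute to the last sum in \eqref{eq:enum}, and they hold $n-S(\M^\star,D)$ observations. As $\binom{E+K-1}{K-1}=\prod_{j=1}^{K-1}(1+E/j)$, we have the identity
\begin{equation}\label{eq:identity}
\cE(\M^\star|D)-\kappa(\M^\star)\log\frac1\epsilon
=R+\sum_{j=1}^{K-1}\log\Bigl(\epsilon+\frac{\epsilon E}{j}\Bigr)+\sum_{k\in N}h_k\log(\epsilon E_k),
\end{equation}
where $R$ is the sum of the first, third and fourth terms of \eqref{eq:enum}. These three terms are non-negative, and $K\le2n+1$ by Proposition~\ref{prop:count}, so
\[
0\le R=\log^*K+\log\frac{K(K+1)\cdots(K+n-1)}{h_1!\cdots h_K!}\le\log^*(2n+1)+n\log(3n).
\]
Counted with the multiplicities $h_k$, the two sums in \eqref{eq:identity} consist of $\kappa(\M^\star)\le3n$ logarithms. Every argument is at most $3L$. Every argument is also at least $\delta/(2n)$, because $j\le2n$ in the first sum and by Proposition~\ref{prop:length} in the second. This gives \eqref{eq:main} with the constant \eqref{eq:constant}.
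\end{proof}

\begin{remark}\label{note:upper}
Identity \eqref{eq:identity} holds for every histogram, and the upper bound on its right-hand side used only $K\le2n+1$. For $L>0$, any histogram $\M$ with $K\le 2n+1$ therefore satisfies $\cE(\M|D)\le\kappa(\M)\log(1/\epsilon)+C(D)$.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:ties}}

\begin{proof}
Take any histogram $\M$, and let $A$ be the set of $i$ such that $v_i$ lies in a singular interval. That interval has $b_i$ endpoints strictly between $c_0$ and $c_K$. Since $2\epsilon<\delta$, no two singular intervals share an endpoint. Hence $K-1=r+\sum_{i\in A}b_i$, where $r\ge0$ counts the remaining cut-points, repetitions included, and
\begin{equation}\label{eq:kappa}
\kappa(\M)=r+\sum_{i\in A}b_i+\sum_{i\notin A}n_i\ \ge\ \kappa_0:=\sum_{i=1}^m\min(n_i,b_i).
\end{equation}
Let $\M_0$ be the histogram that cuts only around the $\epsilon$-bins of the values with $n_i>b_i$. It has at most $2n$ cut-points and attains equality in \eqref{eq:kappa}. By Theorem~\ref{th:main} and Note~\ref{note:upper},
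\[
\kappa(\M^\star)\log\frac1\epsilon-C(D)\le\cE(\M^\star|D)\le\cE(\M_0|D)\le\kappa_0\log\frac1\epsilon+C(D).
\]
As $\log(1/\epsilon)>2C(D)$, the integer $\kappa(\M^\star)$ is less than $\kappa_0+1$. So $\M^\star$ also attains equality in \eqref{eq:kappa}. This forces $r=0$, $i\in A$ whenever $n_i>b_i$, and $i\notin A$ whenever $n_i<b_i$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:distinct}}

\begin{proof}
If $n=1$, then $L=0$, a case settled above. Let $n\ge2$. All the $n_i$ equal $1$, so by Corollary~\ref{cor:ties} only $v_1$ and $v_m$ can lie in singular intervals when $\epsilon$ is small. An optimal histogram then consists of $s\in\{0,1,2\}$ singular intervals and one other interval, which has $E-s$ bins and $n-s$ observations. Substituting in \eqref{eq:enum},
\[
\cE(\M^\star|D)-n\log E=\log^*(s+1)+\log\left[\binom{n+s}{s}\binom{n}{s}\right]
+\log\frac{(E-s)^{n-s}\prod_{j=1}^s(E+j)}{E^n}.
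\]
For $s=0$ the right-hand side equals $\log^*1$. For $s=1,2$ its last term tends to $0$ as $E\to\infty$, while the first two add up to at least $\log^*1+\log(n+1)$. Hence $s=0$ once $\epsilon$ is small enough.
\end{proof}

\end{document}
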